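\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newcommand{\R}{\mathbb R}
\newcommand{\HH}{\mathcal H}
\newcommand{\GG}{\mathcal G}
\newcommand{\WW}{\mathcal W}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\rank}{\operatorname{rank}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]

\title{Polynomially Stable Inversion of Deep Haar Scattering on Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Haar scattering transform of depth $J$ discards $Jd/2$ signs from a signal of size $d$. Chen, Cheng and Mallat showed that $2^J$ such transforms determine almost every signal, given exact coefficients. We prove that two explicit transforms allow recovery from noisy coefficients. In any unit cube, outside a set of volume $2^{O(J)}d\,\eta$, noise of norm at most $\eta$ is amplified by a factor of at most two, with no constraint on the competing signals. The global condition number of a typical signal is thus polynomial in $d$, at every depth $J<\log_2d$. Polynomial growth is unavoidable for any number of transforms. We also prove that the recovery of every signal requires exactly $\lceil (d-1)/(2^{-J}d-1)\rceil$ transforms, and we attain this number with a Lipschitz constant within a factor $\sqrt2$ of the optimum.
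\end{abstract}

\section{Introduction}

Invariant representations remove variability from data, at the risk of merging signals which ought to be distinguished. One way to assess this risk is to ask how accurately a signal can be recovered from its representation. Haar scattering, introduced by Chen, Cheng and Mallat \cite{CCM14} as a graph counterpart of wavelet scattering \cite{Mallat}, is a deep network for which this question can be studied at any depth.

The reconstruction theorem of \cite{CCM14} recovers almost every $x\in\R^d$ from $2^J$ transforms of depth $J$. Its proof undoes one layer at a time, and doubles the number of transforms at each layer. The journal version \cite{CCM16} has the same bound, and conjectures that a number linear in $J$ is enough. We know of no better published bound. Both the theorem and the conjecture concern uniqueness outside a null set. This gives no information on the tolerance to noise, or on quantized signals, which form a null set themselves.

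The distinction is familiar for a single layer of absolute values, which is real phase retrieval. Uniqueness is decided there by comparing sign patterns \cite{BCE,FMNW}, while stability needs separate estimates \cite{BW,BSL}. With the least number of Gaussian measurements allowing injectivity, the uniform stability constant is exponentially bad in the dimension \cite{Hag}. In a deep network there is the further difficulty that the signs at each layer change the measurements made by all later layers.

Section \ref{sec:rep} defines stability and gives limits which hold for all Haar scattering representations. Section \ref{sec:two} contains the main result. It replaces $2^J$ transforms by two, and uniqueness by a global stability estimate with polynomial constants. As in smoothed analysis \cite{ST}, the estimate holds for a small random perturbation of an arbitrary signal. It implies that most signals quantized with $O(\log d)$ bits per sample are determined among all real signals. Section \ref{sec:grid} obtains a much smaller exponent for a class of networks which includes connected ones on an image grid. Section \ref{sec:all} strengthens the theorem of \cite{CCM14} in a second direction, from almost all signals to all signals, and finds the exact number of transforms. Proofs are in the appendices.

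\section{Haar Scattering Representations}\label{sec:rep}

\subsection{Networks and Stability}

Let $V$ be a set of $d$ vertices, where $d$ is a power of $2$. A \emph{multiresolution} of depth $J$ is a sequence of partitions $\{V_{j,n}\}_n$ of $V$, for $0\le j\le J$. It starts from the singletons, and each step merges the sets in pairs: $V_{j+1,n}=V_{j,a_n}\cup V_{j,b_n}$. We call the final sets $V_{J,n}$ its \emph{blocks}. The associated Haar scattering \cite{CCM14} is given by $S_0x(n,0)=x(n)$ and, for $0\le q<2^j$,
\begin{equation}\label{eq:def}
\begin{split}
S_{j+1}x(n,2q)&=S_jx(a_n,q)+S_jx(b_n,q),\\
S_{j+1}x(n,2q+1)&=|S_jx(a_n,q)-S_jx(b_n,q)|.
\end{split}
\end{equation}
The \emph{order} of a coefficient is the number of nested absolute values in it, which is the number of ones in the binary expansion of $q$.

A family of $N$ multiresolutions defines the representation
\[
\Phi x=(2^JN)^{-1/2}\,(S^1_Jx,\dots,S^N_Jx).
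\]
By \cite[Theorem 2.1]{CCM14}, $\|\Phi x\|=\|x\|$ and $\|\Phi x-\Phi y\|\le\|x-y\|$ in Euclidean norm. We say that $x$ is \emph{$\eta$-stable} if
\begin{equation}\label{eq:stable}
\forall y\in\R^d,\qquad \|\Phi x-\Phi y\|\le\eta\ \Longrightarrow\ \|x-y\|=\|\Phi x-\Phi y\|.
\end{equation}
This is a global property, since $y$ is not assumed to be close to $x$. Suppose that $x$ is $\eta$-stable and that we observe $\Phi x+\zeta$ with $\|\zeta\|\le\eta/2$. Any minimizer $\hat x$ of $\|\Phi\hat x-(\Phi x+\zeta)\|$ over $\R^d$ has $\|\Phi\hat x-\Phi x\|\le2\|\zeta\|$, and hence
\[
\|\hat x-x\|\le2\|\zeta\| .
\]
Noise of arbitrary size is controlled by the \emph{global condition number}
\[
\kappa(x)=\sup_{y\ne x}\frac{\|x-y\|}{\|\Phi x-\Phi y\|}\in[1,\infty].
\]

\subsection{Limits on Recovery}

Let $P^i$ be the orthogonal projector on signals which are constant on each block of the $i$th multiresolution, and let $\bar P=N^{-1}\sum_iP^i$. The coefficients of order $0$ are block sums, so
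\begin{equation}\label{eq:reflect}
\|\Phi x-\Phi y\|^2\ \ge\ \langle\bar P(x-y),x-y\rangle,\qquad\text{with equality if $x+y$ is constant.}
\end{equation}
Equality holds because all other coefficients depend only on the amplitudes $|S_jx(a_n,0)-S_jx(b_n,0)|$, which are then the same for $x$ and $y$.

When $J=\log_2d$, it follows that no family can distinguish a signal from its reflection about its mean. Any recovery theorem, including that of \cite{CCM14}, must exclude this depth. We thus assume throughout that $1\le J<\log_2d$. The next proposition, proved in Appendix \ref{app:lower}, gives the benchmarks for the other depths.

\begin{proposition}\label{prop:lower}
Consider any $N$ multiresolutions, and let $x$ be uniform in $[0,1]^d$.
\begin{enumerate}
\item[(i)] If $N=1$ then $\kappa(x)=\infty$ almost surely.
\item[(ii)] For $0<\eta\le1/2$, $x$ fails to be $\eta$-stable with probability at least $1-e^{-d\eta/2}$.
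\item[(iii)] $\kappa(x)\ge2^{(J-1)/2}$ with probability at least $1/2$.
\end{enumerate}
\end{proposition}

\section{Reconstruction}

\subsection{Stable Recovery from Two Transforms}\label{sec:two}

Our main theorem bounds the volume of unstable signals in a cube of arbitrary position and size.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. For all $1\le J<\log_2d$ there are two explicit multiresolutions of depth $J$ such that, for all $x_0\in\R^d$ and $s,\eta>0$, a uniform random signal $x$ in $x_0+[0,s]^d$ satisfies
\[
\Pr\{x\text{ is not $\eta$-stable}\}\ \le\ 2^{CJ}\,d\,\frac{\eta}{s}.
\]
\end{theorem}

By Proposition \ref{prop:lower}, the number of transforms is minimal, and for fixed $J$ the linear dependence on $d\eta/s$ is optimal. The proof gives $C=570$, which we have not tried to optimize. Uniqueness almost everywhere is the limit $\eta\to0$. It is the easy part of the proof, and the work lies in the rate, which has two consequences.

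\begin{corollary}\label{cor:main}
The two multiresolutions of Theorem \ref{thm:main} have the following properties.
\begin{enumerate}
\item[(i)] If $x$ is uniform in $[0,1]^d$ and $0<\delta<1$, then with probability at least $1-\delta$,
\[
\forall y\in\R^d,\qquad\|x-y\|\le\big(1+2^{CJ+1}d^{3/2}\delta^{-1}\big)\,\|\Phi x-\Phi y\| .
\]
\item[(ii)] The proportion of signals $x\in\{0,\dots,R-1\}^d$ such that $\Phi y=\Phi x$ for some $y\in\R^d\setminus\{x\}$ is at most $2^{CJ}d^{3/2}/R$.
\end{enumerate}
\end{corollary}

At the largest depth $J=\log_2d-1$, the median condition number is thus $d^{O(1)}$ with two transforms, whereas it is at least $\sqrt d/2$ with any number of transforms.

Here is the construction for $d=2^{J+1}$ and $J\ge3$. Larger vertex sets are split into groups of this size, and the depths $J\le2$ are treated in the proof. Let $U=\{0,1\}^J$ and consider the shift register
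\[
\pi(u_1,\dots,u_J)=(u_2,\dots,u_J,\ u_1+u_3+u_J\bmod 2).
\]
It is a permutation of $U$ which preserves $u_1+u_2+u_J\bmod2$. Complementing all bits commutes with $\pi$ and changes this invariant. It therefore matches each cycle $(u^k)_k$ of $\pi$ with a different cycle $(\bar u^k)_k$ of the same length. Let $\alpha_0$ exchange $u^k$ with $\bar u^{-k}$, and let $\alpha_1$ exchange $u^k$ with $\bar u^{1-k}$, on each pair of cycles. This is a form of the classical factorization of a permutation into two involutions:
\begin{equation}\label{eq:factor}
\pi=\alpha_1\circ\alpha_0,\qquad\text{and $\alpha_0,\alpha_1$ have no fixed point.}
\end{equation}
We take $V=U\times\{0,1\}$.
\begin{itemize}
\item The first multiresolution groups, at level $j\ge1$, the vertices $(u,c)$ having the same first $J+1-j$ bits of $u$.
\item The second has the two blocks $U\times\{c\}$. Its first layer pairs $(u,c)$ with $(\alpha_cu,c)$. Its later pairings inside the blocks are arbitrary.
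\end{itemize}

The proof occupies Appendices \ref{app:signed} to \ref{app:main}. Once their signs are fixed, the two networks are orthogonal matrices. If $\Phi y$ is close to $\Phi x$, then $y$ is close to both $Mx$ and $M'x$, for two orthogonal matrices determined by the signs of $x$ and $y$. There are up to $2^{Jd}$ choices for the signs of $y$, so a plain union bound only handles exponentially small noise. We show that only $d^{O(r)}$ choices make $M-M'$ of rank $r$, and that each of them costs a probability $(d^{O(1)}\eta)^r$ for typical signs of $x$. The count goes from coarse to fine scales. A low rank forces $M$ nearly to commute with the shift, and the shift carries each wavelet scale to the next finer one. The signs at each scale can thus be predicted from those at coarser scales, and the squared prediction errors add up to $O(r)$.

\subsection{Connected Multiresolutions on Image Grids}\label{sec:grid}

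Invariance to displacements calls for sets $V_{j,n}$ which are connected in the graph \cite{CCM14}. The preceding construction is not adapted to a prescribed graph, but there is more freedom when $4^J\le d$. We call two multiresolutions \emph{transversal} if a block of one and a block of the other never share more than one vertex.

\begin{theorem}\label{thm:grid}
For any two transversal multiresolutions of depth $J$, a uniform random signal $x$ in $x_0+[0,s]^d$ satisfies
\[
\Pr\{x\text{ is not $\eta$-stable}\}\ \le\ 288\cdot24^J\,d^4\,\frac\eta s\ \le\ 288\,d^7\,\frac\eta s .
\]
\end{theorem}

On a square image with $2^J\le\sqrt d$, the horizontal dyadic segments and the vertical dyadic segments form two transversal multiresolutions, and both are connected. The theorem is proved in Appendix \ref{app:grid}.

\subsection{Recovery of All Signals}\label{sec:all}

The exceptional set in Theorem \ref{thm:main} cannot be removed. The following theorem gives the exact cost of doing so.

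\begin{theorem}\label{thm:all}
The least number of multiresolutions of depth $J$ for which $\Phi$ can be injective on $\R^d$, or on positive signals, is
\[
N^*=\left\lceil\frac{d-1}{2^{-J}d-1}\right\rceil .
\]
There are $N^*$ multiresolutions such that
\[
\forall x,y\in\R^d,\qquad\|x-y\|\le\sqrt{N^*}\;\|\Phi x-\Phi y\| .
\]
One has $\sqrt{N^*}<2^{(J+1)/2}$, and no family of any size achieves a constant smaller than $2^{J/2}$.
\end{theorem}

If $4^J\le d$ then $N^*=2^J+1$. One transform more than in \cite{CCM14} is then necessary and sufficient to recover every signal. The proof, in Appendix \ref{app:all}, combines \eqref{eq:reflect} with a known optimal covering of a finite vector space by subspaces \cite{EV}.

\section{Conclusion}

Two Haar scattering transforms determine a typical signal with a polynomial global condition number, at every depth at which recovery is possible. Recovering all signals takes more than $2^J$ transforms, and the exact number is $N^*$.

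The best exponent in Theorem \ref{thm:main} remains unknown. The theorem also concerns the information retained by the coefficients: it guarantees the accuracy of a least squares reconstruction, but does not provide a polynomial time algorithm to compute it.

\begin{thebibliography}{99}
\bibitem{BCE} R. Balan, P. Casazza and D. Edidin. On signal reconstruction without phase. \emph{Appl. Comput. Harmon. Anal.} 20, 2006.
\bibitem{BW} R. Balan and Y. Wang. Invertibility and robustness of phaseless reconstruction. arXiv:1308.4718.
\bibitem{BSL} J. Bruna, A. Szlam and Y. LeCun. Signal recovery from pooling representations. arXiv:1311.4025.
\bibitem{CCM14} X. Chen, X. Cheng and S. Mallat. Unsupervised deep Haar scattering on graphs. \emph{NIPS}, 2014. arXiv:1406.2390.
\bibitem{CCM16} X. Cheng, X. Chen and S. Mallat. Deep Haar scattering networks. \emph{Information and Inference} 5, 2016. arXiv:1509.09187.
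\bibitem{EV} T. Etzion and A. Vardy. On $q$-analogs of Steiner systems and covering designs. \emph{Adv. Math. Commun.} 5, 2011. Numbering as in arXiv:0912.1503.
\bibitem{FMNW} M. Fickus, D. G. Mixon, A. A. Nelson and Y. Wang. Phase retrieval from very few measurements. arXiv:1307.7176.
\bibitem{Hag} C. E. H\"aggblom. Gaussian critical-threshold instability in real phase retrieval. arXiv:2609.28198.
\bibitem{KS} D. R. Karger and C. Stein. A new approach to the minimum cut problem. \emph{J. ACM} 43, 1996.
\bibitem{Mallat} S. Mallat. Group invariant scattering. \emph{Comm. Pure Appl. Math.} 65, 2012.
\bibitem{RS} C. A. Rogers and G. C. Shephard. Convex bodies associated with a given convex body. \emph{J. London Math. Soc.} 33, 1958.
\bibitem{ST} D. A. Spielman and S.-H. Teng. Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. \emph{J. ACM} 51, 2004.
\end{thebibliography}

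\section*{Appendix}
\appendix
\numberwithin{equation}{section}

Matrix norms are Frobenius norms, $[A,B]=AB-BA$, and $(e_v)_v$ is the canonical basis.

\section{Proof of Proposition \ref{prop:lower}}\label{app:lower}

Let $(a,b)$ be a pair in the first layer of the first multiresolution, and obtain $y$ from $x$ by exchanging $x(a)$ and $x(b)$. Almost surely $y\ne x$. Since $S^1_Jy=S^1_Jx$,
\[
\|\Phi x-\Phi y\|\le(1-1/N)^{1/2}\,\|x-y\|,\qquad \|x-y\|=\sqrt2\,|x(a)-x(b)| .
\]
This proves (i). It also shows that $x$ is not $\eta$-stable if $0<|x(a)-x(b)|\le\eta/\sqrt2$. This event has probability $\sqrt2\eta-\eta^2/2\ge\eta$, independently for the $d/2$ pairs, which proves (ii).

For (iii), take $y=1-x$ and $z=x-y$. The law of $z$ is invariant under permutations and sign changes of coordinates, so $\mathbb E(zz^\top/\|z\|^2)=I/d$. By \eqref{eq:reflect},
\[
\mathbb E\,\frac{\|\Phi x-\Phi y\|^2}{\|x-y\|^2}=\frac{\operatorname{tr}\bar P}{d}=2^{-J},
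\]
and Markov's inequality gives the result. \qed

\section{Signed Haar Networks}\label{app:signed}

Fix a multiresolution of depth $J$. Replace each absolute value in \eqref{eq:def} by multiplication with an arbitrary sign, and multiply the output by $2^{-J/2}$. This defines an orthogonal matrix, and we write $\HH$ for the set of these matrices. As observed in \cite{CCM16}, every $x$ has some $H\in\HH$ with $2^{-J/2}S_Jx=Hx$. The input $v$ is joined to the output $(n,q)$ by one path if $v\in V_{J,n}$, and by none otherwise. The corresponding entry of $H$ is $\pm2^{-J/2}$ or $0$, respectively.

We also allow signs on the inputs. The \emph{extended family} of the network is
\[
\GG=\{HD:\ H\in\HH,\ D\text{ diagonal with entries }\pm1\}.
\]
For $1\le j\le J$, let $\GG_j$ be the extended family of the network formed by the pairings above level $j$. It has $2^{-j}d$ inputs and depth $J-j$. Let $\WW_j$ be the span of the orthonormal Haar wavelets $2^{-j/2}(1_{V_{j-1,a_n}}-1_{V_{j-1,b_n}})$.

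\begin{lemma}\label{lem:structure}
There is a bijection $G\mapsto(G_1,\dots,G_J)$ from $\HH$ to $\GG_1\times\dots\times\GG_J$ such that, for all $G,H\in\HH$, the orthogonal matrix $M=G^\top H$ has the following properties.
\begin{enumerate}
\item[(i)] $2^JM$ has integer entries, and $M(v,v')=0$ if $v,v'$ lie in different blocks.
\item[(ii)] $M$ fixes the indicator of each block. It preserves each $\WW_j$, where its matrix in the wavelet basis is $M_j=G_j^\top H_j$.
\item[(iii)] $M$ commutes with the permutation which exchanges the two vertices of every pair $V_{1,n}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Property (i) follows from the form of the entries. The outputs of $G$ with $q=0$ are the normalized block sums, whatever the signs. Consider next the outputs whose paths take their first difference at layer $j$. They are computed by multiplying the wavelet coefficients in $\WW_j$ by signs, and then applying a signed network of depth $J-j$. This defines $G_j\in\GG_j$. Different values of $j$ involve disjoint sets of signs and disjoint sets of outputs, which gives the bijection and (ii). The permutation in (iii) equals $-I$ on $\WW_1$ and $I$ on $\WW_1^\perp$, and $M$ preserves both spaces.
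\end{proof}

The next lemma implies that a ball of squared radius $r\ge1$ contains only $d^{O(r)}$ signed networks. It has the same form as the bound on near minimum cuts of a graph \cite{KS}, but is proved differently.

\begin{lemma}\label{lem:count}
Let $\GG$ be the extended family of a network with $m$ inputs and depth $k\ge0$. For any $0<t\le1$, any $G_0\in\GG$ and any real $m\times m$ matrix $F$,
\begin{equation}\label{eq:count}
\sum_{G\in\GG}t^{\|G-G_0\|^2/4}\le\exp(3\cdot2^kmt)
\qquad\text{and}\qquad
\sum_{G\in\GG}t^{\|G-F\|^2}\le\exp(3\cdot2^kmt).
\end{equation}
\end{lemma}

\begin{proof}
If $G_0$ is an element of $\GG$ closest to $F$, then $\|G-F\|\ge\|G-G_0\|/2$ for all $G\in\GG$. It is therefore enough to prove the first inequality.

Fix signs which define $G_0$, and describe $G$ by the ratios of its signs to these. There is a ratio $D_v$ at each input and one at each difference. A path leaving the input $v$ is specified by a word $q\in\{0,1\}^k$, with $0$ for a sum and $1$ for a difference. Let $f(q,v)$ be the product of the ratios on this path, including $D_v$. It is the ratio of the corresponding entries of $G$ and $G_0$. If $p_v$ is the proportion of words $q$ with $f(q,v)=-1$, then $\|G-G_0\|^2=4\sum_vp_v$.

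We prove by induction on $k$ that, for arbitrary weights $t_v\in(0,1]$,
\begin{equation}\label{eq:weights}
\sum_{\text{ratios}}\ \prod_vt_v^{\,p_v}\ \le\ \prod_v(1+\lambda_kt_v)^{1/2},\qquad\lambda_k=6\cdot2^k-3 .
\end{equation}
The lemma follows by taking $t_v=t$. For $k=0$, the left side is $\prod_v(1+t_v)$, and $(1+t_v)^2\le1+3t_v$.

Let $k\ge1$. Name the pairs $(a_n,b_n)$ of the first layer so that $t_{a_n}\le t_{b_n}$, which does not affect $f$. Let $\epsilon_n$ be the ratio at the difference of the $n$th pair. The sums and the differences feed two networks of depth $k-1$, which we label $0$ and $1$. Give their $n$th inputs the ratios $D_{a_n}$ and $D_{a_n}\epsilon_n$ respectively, and put $\gamma_n=D_{a_n}D_{b_n}$. These three signs are in bijection with $(D_{a_n},D_{b_n},\epsilon_n)$. If $f^c$ and $p^c_n$ are the products and proportions of network $c$, then
\[
f(cq,a_n)=f^c(q,n),\qquad f(cq,b_n)=\gamma_nf^c(q,n).
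\]
Hence $p_{a_n}=(p^0_n+p^1_n)/2$, and $p_{b_n}$ equals $p_{a_n}$ or $1-p_{a_n}$ according to $\gamma_n$. With $\mu_n=\sqrt{t_{a_n}}$ and $\nu_n=\sqrt{t_{b_n}}$,
\[
t_{a_n}^{\,p_{a_n}}\,t_{b_n}^{\,p_{b_n}}=
\begin{cases}
(\mu_n\nu_n)^{p^0_n+p^1_n}&\text{if }\gamma_n=1,\\
\nu_n^2\,(\mu_n/\nu_n)^{p^0_n+p^1_n}&\text{if }\gamma_n=-1.
\end{cases}
\]
Both $\mu_n\nu_n$ and $\mu_n/\nu_n$ belong to $(0,1]$. For fixed $(\gamma_n)_n$, apply the induction hypothesis with these weights to each of the two networks, and then sum over $(\gamma_n)_n$. With $\lambda=\lambda_{k-1}$, the left side of \eqref{eq:weights} is at most
\[
\prod_n\Big[(1+\lambda\mu_n\nu_n)+\nu_n^2(1+\lambda\mu_n/\nu_n)\Big]=\prod_n\big(1+\nu_n^2+2\lambda\mu_n\nu_n\big).
\]
For $\mu,\nu\in(0,1]$, the Cauchy--Schwarz inequality gives
\[
(1+\nu^2+2\lambda\mu\nu)^2\le(1+2\lambda\mu^2)\big((1+\nu^2)^2+2\lambda\nu^2\big)\le(1+2\lambda\mu^2)\big(1+(2\lambda+3)\nu^2\big).
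\]
Since $2\lambda+3=\lambda_k$, this proves \eqref{eq:weights}.
\end{proof}

\section{Stability from Rank Counting}\label{app:volume}

Consider two multiresolutions of depth $J$, with families $\HH$ and $\HH'$. For $G,H\in\HH$ and $G',H'\in\HH'$ we write
\[
M=G^\top H,\qquad M'=G'^\top H',\qquad r=\rank(M-M'),\qquad\Delta=\|M-M'\| .
\]
The singular values of $M-M'$ are at most $2$, so
\begin{equation}\label{eq:rank}
\Delta^2\le4r .
\end{equation}

\begin{proposition}\label{prop:volume}
Let $0<\theta\le1$, and suppose that for every $(H,H')\in\HH\times\HH'$:
\begin{enumerate}
\item[(a)] $M=M'$ only when $(G,G')=(H,H')$;
\item[(b)] $\sum_{(G,G')\in\HH\times\HH'}\theta^{\,r}\le8$.
\end{enumerate}
Then a uniform $x$ in $Q=x_0+[0,s]^d$ fails to be $\eta$-stable with probability at most $32\cdot6^Jd^2\eta/(\theta s)$.
\end{proposition}

\begin{proof}
\emph{Cells.} A cell is a nonempty set consisting of the interior points of $Q$ at which all differences in both networks are nonzero and have prescribed signs. Given the earlier signs, each difference is a linear form in $x$. Cells are therefore open and convex.

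Let only the coordinate $x(v)$ vary. A coefficient of order $m$ at a node containing $v$ takes each value at most $2^m$ times. Indeed, each layer adds a constant to it, and possibly takes an absolute value. The differences which involve $x(v)$ thus have in total at most
\[
2\sum_{j<J}\sum_m\binom jm2^m=3^J-1
\]
zeros along the line, and the other differences are constant. It follows that the cells cover $Q$ up to a null set, and that a line parallel to $e_v$ meets at most $3^J$ cells.

Let $a_v(K)$ be the $(d-1)$-dimensional volume of the projection of a cell $K$ along $e_v$, and let $h_K=\vol(K)/\sum_va_v(K)$. We have shown that $\sum_Ka_v(K)\le3^Js^{d-1}$, so
\begin{equation}\label{eq:area}
\sum_K\frac{\vol(K)}{h_K}\le3^Jd\,s^{d-1}.
\end{equation}
By convexity, the points $x\in K$ with $x+he_v\notin K$ have volume at most $h\,a_v(K)$. If $0<h<h_K$, these $d$ sets do not cover $K$. Hence $K$ contains a translate of the simplex with vertices $0$ and $he_v$, $v\in V$.

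\emph{One competing choice of signs.} Fix a cell $K$, with matrices $(H,H')$, and let $x$ be uniform in $K$. Fix $(G,G')$ with $r\ge1$, and let $A$ consist of $r$ independent rows of $M-M'$. By Lemma \ref{lem:structure}(i), $A$ has an $r\times r$ minor of absolute value at least $2^{-Jr}$. Applying $A$ to the corresponding face of the simplex, and letting $h\to h_K$, gives
\[
\vol_r(AK)\ge(2^{-J}h_K)^r/r!\,.
\]
The Rogers--Shephard inequality \cite{RS} states that, for a convex body $K\subset\R^d$, a subspace $X$ of dimension $r$ with orthogonal projector $P_X$, and any $z\in\R^d$,
\[
\vol_r(P_XK)\ \vol_{d-r}\big(K\cap(z+X^\perp)\big)\le\binom dr\vol(K).
\]
In other words, the density of $P_Xx$ is at most $\binom dr/\vol_r(P_XK)$. Take for $X$ the row space of $A$. After a linear change of variables, the density of $Ax$ is at most $\binom dr/\vol_r(AK)\le(2^Jd/h_K)^r$. Integrating over $[-2\eta,2\eta]^r$ yields
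\begin{equation}\label{eq:small}
\Pr\{\|(M-M')x\|\le2\eta\}\le(w_K\theta)^r,\qquad w_K=\frac{4\cdot2^Jd\,\eta}{\theta\,h_K}.
\end{equation}

\emph{All choices of signs.} Suppose that $x\in K$ is not $\eta$-stable. Let $y$ violate \eqref{eq:stable}, and choose $(G,G')$ with $\Phi y=2^{-1/2}(Gy,G'y)$. If $(G,G')=(H,H')$ then $\|\Phi x-\Phi y\|=\|x-y\|$, contrary to the choice of $y$. Hence $r\ge1$ by (a). Moreover,
\[
\eta^2\ge\|\Phi x-\Phi y\|^2=\tfrac12\|Mx-y\|^2+\tfrac12\|M'x-y\|^2\ge\tfrac14\|(M-M')x\|^2 .
\]
If $w_K\le1$, then \eqref{eq:small} and (b) bound the proportion of such $x$ in $K$ by
\[
\sum_{(G,G'):\,r\ge1}(w_K\theta)^r\le8w_K .
\]
The bound $8w_K$ is trivial if $w_K>1$. By \eqref{eq:area}, the total volume of these signals is at most $\sum_K8w_K\vol(K)\le32\cdot6^Jd^2\eta\,s^{d-1}/\theta$.
\end{proof}

\section{Proof of Theorem \ref{thm:main} and Corollary \ref{cor:main}}\label{app:main}

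\begin{lemma}\label{lem:shift}
For $J\ge3$ and $d=2^{J+1}$, the two multiresolutions of Section \ref{sec:two} satisfy (a) and (b) with $\theta=d^{-280}$.
\end{lemma}

\begin{proof}
Fix $(H,H')$. The notations $\WW_j$, $\GG_j$ and $M_j$ refer to the first multiresolution.

\emph{Near commutation.} Write a signal on $V=U\times\{0,1\}$ as a pair $(f,g)$ of signals on $U$. The space $\WW_1$ consists of the pairs $(f,-f)$, and its orthogonal complement of the pairs $(f,f)$. By Lemma \ref{lem:structure} there are operators $M_+,M_-,B_0,B_1$ on $\R^U$ such that
\[
M(f,\pm f)=(M_\pm f,\pm M_\pm f),\qquad M'(f,g)=(B_0f,B_1g).
\]
Here $M_-=M_1$, and $B_c$ commutes with the permutation matrix of $\alpha_c$ by part (iii) of that lemma. Computing $\Delta$ in the orthonormal basis $2^{-1/2}(e_u,\pm e_u)$ gives
\begin{equation}\label{eq:split}
2\Delta^2=\sum_{c=0,1}\Big(\|M_+-B_c\|^2+\|M_--B_c\|^2\Big).
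\end{equation}
Each of the two terms of this sum is at least $\frac12\|M_--M_+\|^2$, so
\begin{equation}\label{eq:finest}
\|M_1-M_+\|^2\le2\Delta^2 .
\end{equation}
Let $Tf=f\circ\pi$. By \eqref{eq:factor}, $T$ is a product of the matrices of $\alpha_0$ and $\alpha_1$. Since $[M_+,\alpha_c]=[M_+-B_c,\alpha_c]$, equation \eqref{eq:split} also gives
\begin{equation}\label{eq:comm}
\|[M_+,T]\|\le2\|M_+-B_0\|+2\|M_+-B_1\|\le4\Delta .
\end{equation}

\emph{Prediction from coarser scales.} For a binary word $w$, let $U_w$ be the set of $u\in U$ which begin with $w$. For $0\le|w|\le J-1$, let
\[
\psi_w=|U_w|^{-1/2}\,(1_{U_{w0}}-1_{U_{w1}}).
\]
These vectors are orthonormal. For $2\le j\le J$, the operator $M_+$ acts on the span of $\{\psi_w:|w|=J+1-j\}$ by the matrix $M_j$. It fixes $1_{U_0}$ and $1_{U_1}$, so it is determined by $M_2,\dots,M_J$. In particular it fixes $\psi_\emptyset$, and we put $M_{J+1}=I$ on the line spanned by this vector. By Lemma \ref{lem:structure}(i), $M_+$ commutes with the operator $Z_b$ of multiplication by $1_{U_b}$, for $b=0,1$.

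The first $J-1$ bits of $\pi(u)$ are $u_2,\dots,u_J$. Thus $T1_{U_w}=1_{U_{0w}}+1_{U_{1w}}$ for $|w|\le J-1$, and
\begin{equation}\label{eq:refine}
\psi_{bw}=\sqrt2\,Z_bT\psi_w\qquad\text{for }|w|\le J-2 .
\end{equation}
For $2\le j\le J$, define a prediction $F_j$ of $M_j$ by
\[
F_j\psi_{bw}=\sqrt2\,Z_bTM_{j+1}\psi_w\qquad(b=0,1,\ \ |w|=J-j).
\]
By \eqref{eq:refine}, $F_j$ maps the span of these $\psi_{bw}$ into itself. Put $F_1=M_+$. For every $j$, the matrix $F_j$ depends only on $G_{j+1},\dots,G_J$. For $j\ge2$,
\[
(M_j-F_j)\psi_{bw}=\sqrt2\,Z_b[M_+,T]\psi_w .
\]
Sum the squared norms over $b$ and over all words $w$ with $|w|\le J-2$. Since the $\psi_w$ are orthonormal, \eqref{eq:comm} gives $\sum_{j\ge2}\|M_j-F_j\|^2\le32\Delta^2$. Together with \eqref{eq:finest} and \eqref{eq:rank},
\begin{equation}\label{eq:total}
\Delta^2+\sum_{j=1}^J\|M_j-F_j\|^2\le35\,\Delta^2\le140\,r .
\end{equation}

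\emph{Property (a).} If $r=0$ then $M_j=F_j$ for all $j$. Starting from $M_{J+1}=I$, equation \eqref{eq:refine} gives successively $M_J=I,\dots,M_2=I$. Then $M_1=M_+=I$. Hence $M=M'=I$, which means that $(G,G')=(H,H')$.

\emph{Property (b).} Let $t=d^{-2}$, so that $\theta=t^{140}$. By orthogonality, $\|M_j-F_j\|=\|G_j-H_jF_j^\top\|$ and $\Delta=\|G'-H'M^\top\|$. It follows from \eqref{eq:total} that
\[
\sum_{G,G'}\theta^{\,r}\le
\sum_{G_J\in\GG_J}t^{\|G_J-H_JF_J^\top\|^2}\cdots
\sum_{G_1\in\GG_1}t^{\|G_1-H_1F_1^\top\|^2}
\sum_{G'\in\HH'}t^{\|G'-H'M^\top\|^2}.
\]
The center of each sum depends only on the variables to its left. We can thus apply the second inequality of \eqref{eq:count} from right to left. The sum over $G'$ is at most $\exp(3\cdot2^Jdt)=e^{3/2}$. The sum over $G_j$ is at most $\exp(3\cdot2^{J-j}2^{-j}dt)=\exp(\frac32\,4^{-j})$. The product of these bounds is less than $e^2<8$.
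\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We first supply a pair satisfying (a) and (b), with the same $\theta$, when $J\le2$ and $d=2^{J+1}$. On $V=\mathbb Z/d\mathbb Z$, take the dyadic intervals and their translates by $1$. The two blocks which contain $0$ intersect only at $0$. If $M=M'$, then $Me_0$ is therefore a multiple of $e_0$. As $M$ is orthogonal and fixes constants, $Me_0=e_0$. By Lemma \ref{lem:structure}(iii), $M$ commutes with the two permutations $2n\leftrightarrow2n+1$ and $2n+1\leftrightarrow2n+2$. They generate a transitive group, so $M=I$, which is (a). There are at most $2^{16}$ pairs $(G,G')$, so the sum in (b) is at most $1+2^{16}d^{-280}\le8$.

For general $d$ and $J$, split $V$ into groups of $d_0=2^{J+1}$ vertices, and use the preceding constructions in each group. Both $\|x-y\|^2$ and $\|\Phi x-\Phi y\|^2$ are sums over the groups. Hence $x$ is $\eta$-stable as soon as all its restrictions to the groups are. By Proposition \ref{prop:volume} and a union bound, this fails with probability at most
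\[
\frac d{d_0}\cdot32\cdot6^J\,d_0^{\,282}\,\frac\eta s\ \le\ 2^{285(J+1)}\,d\,\frac\eta s\ \le\ 2^{570J}\,d\,\frac\eta s .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:main}]
For (i), take $\eta=\delta/(2^{CJ}d)$, so that $x$ is $\eta$-stable with probability at least $1-\delta$. Let $\rho=\|\Phi x-\Phi y\|$. If $\rho\le\eta$ then $\|x-y\|=\rho$. If $\rho>\eta$, norm preservation gives $\|y\|\le\|x\|+\rho$, and so
\[
\|x-y\|\le2\sqrt d+\rho\le(1+2\sqrt d/\eta)\,\rho .
\]

For (ii), suppose that $\Phi y=\Phi x$ with $y\ne x$. Every $x'\in x+[0,1]^d$ has $\|\Phi x'-\Phi x\|\le\sqrt d$. If $x'$ is $\sqrt d$-stable, it is then equidistant from $x$ and $y$, and so lies in a fixed hyperplane. Almost every point of $x+[0,1]^d$ thus fails to be $\sqrt d$-stable. These unit cubes tile $[0,R]^d$, and the result follows from Theorem \ref{thm:main} with $s=R$ and $\eta=\sqrt d$.
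\end{proof}

\section{Proof of Theorem \ref{thm:grid}}\label{app:grid}

We verify the hypotheses of Proposition \ref{prop:volume}. For $v\ne v'$, transversality and Lemma \ref{lem:structure}(i) imply that at most one of $M(v,v')$ and $M'(v,v')$ is nonzero. If $M=M'$, this matrix is therefore diagonal. It fixes constants, so it is the identity. This proves (a).

The columns of $M$ and $M'$ have unit norm, so the same observation gives
\[
\Delta^2\ge\sum_v\big(1-M(v,v)^2\big)+\sum_v\big(1-M'(v,v)^2\big).
\]
Let $D$ be the diagonal matrix of the signs of $M(v,v)=\langle Ge_v,He_v\rangle$, with the sign $+1$ at zero. Then
\[
\|GD-H\|^2=2\sum_v\big(1-|M(v,v)|\big)\le2\sum_v\big(1-M(v,v)^2\big).
\]
Define $D'$ in the same way. By \eqref{eq:rank},
\[
\|GD-H\|^2+\|G'D'-H'\|^2\le2\Delta^2\le8r .
\]
The map $G\mapsto GD$ is injective, because $D$ can be read from the rows of $GD$ with $q=0$. The same holds for $G'\mapsto G'D'$. Take $t=(3\cdot2^Jd)^{-1}$ and $\theta=t^2$. The first inequality of \eqref{eq:count} gives
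\[
\sum_{G,G'}\theta^{\,r}\le\sum_Gt^{\|GD-H\|^2/4}\ \sum_{G'}t^{\|G'D'-H'\|^2/4}\le e^2<8 .
\]
Proposition \ref{prop:volume} now yields the bound $288\cdot24^Jd^4\eta/s$. Finally, a block meets $2^J$ distinct blocks of the other multiresolution, so $4^J\le d$ and $24^J\le d^3$. \qed

\section{Proof of Theorem \ref{thm:all}}\label{app:all}

The range of each $P^i$ has dimension $2^{-J}d$ and contains the constants. Hence
\[
\rank\bar P\le1+N(2^{-J}d-1).
\]
If $N<N^*$, there is therefore some $z\ne0$ with $\bar Pz=0$. For a large constant $c$, the signals $c+z$ and $c-z$ are positive and distinct, and they have the same representation by \eqref{eq:reflect}.

Conversely, write $d=2^L$ and identify $V$ with $\mathbb F_2^L$. For $1\le k\le L$, this space is the union of $\lceil(2^L-1)/(2^k-1)\rceil$ subspaces of dimension $k$ \cite[Corollary 4]{EV}. With $k=L-J$ we obtain a covering by subspaces $X_1,\dots,X_{N^*}$. In each annihilator $X_i^\perp$, which has dimension $J$, choose nested subspaces of dimensions $0,1,\dots,J$. Their cosets form a multiresolution whose blocks are the cosets of $X_i^\perp$.

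The Walsh function $v\mapsto(-1)^{\xi\cdot v}$ is fixed by $P^i$ if $\xi\in X_i$, and is mapped to zero otherwise. These functions form an orthogonal basis, and each $\xi$ belongs to some $X_i$. All eigenvalues of $\bar P$ are thus at least $1/N^*$, and \eqref{eq:reflect} gives $\|x-y\|\le\sqrt{N^*}\,\|\Phi x-\Phi y\|$. Since $2^{-J}d\ge2$,
\[
N^*=2^J+\left\lceil\frac{2^J-1}{2^{-J}d-1}\right\rceil<2^{J+1}.
\]

Finally, any family has $\operatorname{tr}\bar P=2^{-J}d$, so $\bar P$ has an eigenvector $x$ with eigenvalue at most $2^{-J}$. For $y=-x$, the equality case of \eqref{eq:reflect} gives $\|x-y\|\ge2^{J/2}\|\Phi x-\Phi y\|$. \qed

\end{document}
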